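\documentclass[final,a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}[1]{{\rm dist}(#1)}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\B}{{\cal B}}
\newcommand{\Sp}{{\mathcal S}}
\newcommand{\xb}{\bar x}
\newcommand{\zb}{\bar z}
\newcommand{\ub}{\bar u}
\newcommand{\xba}{{\bar x^\ast}}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\mo}{\mathrm{mo}}
\newcommand{\oH}{\overline\nabla{}^2}
\newcommand{\Ta}{\mathcal{T}^\varphi_\epsilon}
\newcommand{\dd}{\,{\rm d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
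\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the converse of the trapezoidal rule for subgradient mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} Gfrerer proved that a prox-regular function with strictly proto-differentiable subgradient mapping obeys a nonsmooth trapezoidal rule. We determine when the converse is true. It holds for semialgebraic functions, and it holds for all prox-regular functions definable in an o-minimal structure if and only if the structure is polynomially bounded. In the semialgebraic case the diameter of the SC derivative is bounded by a multiple of $D^2$ times the asymptotic error of the rule, where $D$ is the degree of the Moreau envelope. This bound is dimension-free and the order $D^2$ is optimal. Without definability, a rate of convergence in the rule enforces strict proto-differentiability exactly when it satisfies Dini's condition. We also obtain a new characterization of strictly smooth definable sets, and we extend both the rule and its converse to definable functions which are not prox-regular.

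\smallskip
\noindent{\bf Key words.} Strict proto-differentiability, trapezoidal rule, strictly smooth sets, o-minimal structures.

\smallskip
\noindent{\bf AMS Subject classification.} 49J52, 49J53, 03C64, 14P10.
}

\section{Introduction}

Strict proto-differentiability of the subgradient mapping, a concept due to Poliquin and Rockafellar \cite{PolRo96}, is a substitute for twice continuous differentiability in nonsmooth optimization. For a prox-regular function it amounts to strict differentiability of the proximal mapping \cite{PolRo96b}, and it makes metric regularity and strong metric regularity coincide \cite{Gfr24,HaSa23}. Conditions ensuring it are known for partly smooth and for decomposable functions \cite{HaSa24,OuMi23}. Gfrerer \cite{Gfr24} characterized it by means of generalized derivatives and discovered that it leaves a trace on the function values. If $\varphi$ is prox-regular at $\xb$ for $\xba$ and the $\varphi$-attentive localization of $\partial\varphi$ is strictly proto-differentiable there, then by \cite[Theorem 4.3]{Gfr24} the {\em trapezoidal rule}
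\begin{equation}\label{EqTrap}
\varphi(y)-\varphi(x)-\tfrac12\skalp{x^*+y^*,y-x}=o\big(\norm{(y,y^*)-(x,x^*)}^2\big)
\end{equation}
holds as $(x,x^*),(y,y^*)\in\gph\partial\varphi$ tend to $(\xb,\xba)$ with $\varphi(x),\varphi(y)\to\varphi(\xb)$.

Condition \eqref{EqTrap} involves only function values and subgradients. It contains no derivative of $\partial\varphi$ and no candidate for one. Does it nevertheless imply strict proto-differentiability? To our knowledge this question has not been considered before.

We show that the answer is affirmative for all prox-regular functions definable in a given o-minimal structure if and only if the structure is polynomially bounded (Theorems \ref{ThConverse} and \ref{ThDichotomy}). Thus \eqref{EqTrap} characterizes strict proto-differentiability for semialgebraic and globally subanalytic prox-regular functions, whereas
\begin{equation}\label{EqExample}
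(x,y)\mapsto x^2+y^2+y^2\,\frac{\log(x^2+y^2)}{\log(x^4+y^2)}
\end{equation}
is a strongly convex counterexample near the origin of $\R^2$. In the semialgebraic case we prove a quantitative version, which is independent of the dimension and has optimal order in the degree (Theorem \ref{ThDegree} and Proposition \ref{PropSharp}). For arbitrary prox-regular functions we identify the geometric meaning of \eqref{EqTrap} and the exact rates for which the converse holds (Theorems \ref{ThBlowUp} and \ref{ThDini}). Finally, for functions which are definable in a polynomially bounded structure and continuous on their domain, prox-regularity is not needed: $\partial\varphi$ is strictly proto-differentiable if and only if its graph is locally a topological manifold of dimension $n$ and \eqref{EqTrap} holds (Theorem \ref{ThNoProx}).

The closest result for definable functions seems to be that of Ouyang and Milzarek \cite[Proposition 3.3]{OuMi26}: under prox-regularity and subdifferential continuity, ordinary proto-differentiability is automatic in every o-minimal structure. Our approach to the strict property rests on a criterion for the strictly smooth sets of Rockafellar \cite{Ro85} (Theorem \ref{ThSets}). The related criteria in \cite[Theorem 3.2]{Gfr24} for Lipschitz manifolds, and of Rocha and Sampaio \cite{RoSa25} for definable topological manifolds, require the paratingent cone to be a subspace. This cone is the union of all blow-ups of the set, while we only impose a condition on each blow-up separately. Outside the definable world such a condition is known as vanishing Reifenberg flatness \cite{BaLe15}, a geometric relative of Zygmund's smoothness \cite{Zy45}. It does not imply $C^1$ regularity, although a summable rate of flatness does, see K\"afer \cite{Ka18}. Polynomial boundedness plays a comparable role for Whitney stratifications, see \cite{TrVa17}.

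Section 2 collects the tools. Section 3 deals with definable sets and Section 4 with the converse of the trapezoidal rule. The quantitative estimate and the examples showing sharpness are given in Section 5.

Norms are Euclidean for vectors and spectral for matrices, gradients are column vectors, and $\oR:=(-\infty,\infty]$. We write $\B_r(x)$ for open balls and understand limits of sets in the sense of Painlev\'e--Kuratowski. A {\em cone} is a set $C$ with $cC=C$ for all $c>0$. The orthogonal projection onto a subspace $L$ is $P_L$. For subspaces of the same positive dimension we use the metric
\begin{equation}\label{EqGap}
\norm{P_L-P_{L'}}=\max\{\dist{w,L'}\mv w\in L,\ \norm w=1\}.
\end{equation}

\section{Definitions and auxiliary results}

\subsection{Blow-ups and strictly smooth sets}

\begin{definition}
Let $\Omega\subset\R^m$ and $\zb\in\Omega$.
\begin{enumerate}
\item A {\em blow-up} of $\Omega$ at $\zb$ is a limit of sets $(\Omega-z_k)/t_k$, where $\Omega\ni z_k\to\zb$ and $t_k\downarrow0$. It is {\em centered} if one can take $z_k=\zb$.
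\item $\Omega$ is {\em strictly smooth} at $\zb$ if $(\Omega-z)/t$ converges as $\Omega\ni z\to\zb$ and $t\downarrow0$. A mapping is {\em strictly proto-differentiable} at a point of its graph if the graph is strictly smooth there.
\end{enumerate}
\end{definition}

Every sequence $(\Omega-z_k)/t_k$ has a convergent subsequence, and convergence means pointwise convergence of the distance functions \cite[Corollary 4.7, Theorem 4.18]{RoWe98}. Hence $\Omega$ is strictly smooth at $\zb$ if and only if it has only one blow-up there. This blow-up is then a subspace, cf. \cite[(2.1)]{Gfr24}.

\begin{proposition}[{\cite[Proposition 3.1, Lemma 2.9]{Gfr24}}]\label{PropGfr}
\begin{enumerate}
\item[(i)] Let $\Omega$ be locally closed and strictly smooth at $\zb$, with a blow-up of dimension $d$. After a permutation of the coordinates, $\Omega$ is near $\zb$ the graph of a Lipschitzian mapping on an open subset of $\R^d$ which is strictly differentiable at the point corresponding to $\zb$.
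\item[(ii)] For a single-valued Lipschitzian mapping, strict proto-differentiability at a point is the same as strict differentiability. It holds if and only if the B-Jacobian, i.e., the set of limits of Jacobians at nearby points, is a singleton.
\end{enumerate}
\end{proposition}

\subsection{On the error of the trapezoidal rule}

Let $\varphi:\R^n\to\oR$ be lower semicontinuous (lsc), let $\partial\varphi$ be its limiting subdifferential and let $\zb=(\xb,\xba)\in\gph\partial\varphi$. Convergence $(x,x^*)\to\zb$ in $\gph\partial\varphi$ is {\em attentive} if also $\varphi(x)\to\varphi(\xb)$. For $z=(x,x^*)$ and $z'=(y,y^*)$ in $\gph\partial\varphi$ we put
\[E_\varphi(z,z'):=\varphi(y)-\varphi(x)-\tfrac12\skalp{x^*+y^*,y-x},\qquad
\tau_\varphi(\zb):=\limsup\frac{|E_\varphi(z,z')|}{\norm{z'-z}^2},\]
where $z\ne z'$ converge attentively to $\zb$. Thus \eqref{EqTrap} reads $\tau_\varphi(\zb)=0$.

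The adjoint of a subspace $L\subset\R^n\times\R^n$ is $L^*:=\{(a,a^*)\mv(a^*,-a)\in L^\perp\}$. It has dimension $2n-\dim L$.

\begin{lemma}\label{LemIsotropic}
Let $\zb\in\Gamma\subset\gph\partial\varphi$ and assume that convergence to $\zb$ within $\Gamma$ is attentive. If $\tau_\varphi(\zb)=0$, then the linear hull $L$ of any blow-up of $\Gamma$ at $\zb$ satisfies $L\subset L^*$. In particular, $\dim L\le n$.
\end{lemma}
\begin{proof}
For $z_0,z_1,z_2\in\Gamma$ with $z_1-z_0=(a,a^*)$ and $z_2-z_0=(b,b^*)$, expanding gives
\[E_\varphi(z_0,z_1)+E_\varphi(z_1,z_2)+E_\varphi(z_2,z_0)=\tfrac12\big(\skalp{b^*,a}-\skalp{a^*,b}\big).\]
Now let $(a,a^*)$ and $(b,b^*)$ belong to $\lim_k(\Gamma-z_k)/t_k$. Apply the identity to $z_k$ and to points $z_k+t_k(a,a^*)+o(t_k)$ and $z_k+t_k(b,b^*)+o(t_k)$ of $\Gamma$. Its left-hand side is $o(t_k^2)$, whence $\skalp{b^*,a}=\skalp{a^*,b}$. By bilinearity this equality extends to $L$.
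\end{proof}

Next let $f$ be of class $C^{1,1}$ on an open convex set $U\subset\R^n$. We denote by $\oH f(\ub)$ the B-Jacobian of $\nabla f$ at $\ub$, a nonempty compact set of symmetric matrices, and set
\begin{gather*}
R_f(u,u'):=f(u')-f(u)-\tfrac12\skalp{\nabla f(u)+\nabla f(u'),u'-u},\qquad
\rho_f(\ub):=\limsup_{u,u'\to\ub,\ u\ne u'}\frac{|R_f(u,u')|}{\norm{u'-u}^2},\\
\Delta^2_tf(u)(h):=\frac2{t^2}\big(f(u+th)-f(u)-t\skalp{\nabla f(u),h}\big).
\end{gather*}
Differentiation shows that
\begin{equation}\label{EqLogDer}
t\,\frac{\rm d}{{\rm d}t}\Delta^2_tf(u)(h)=-\frac{4R_f(u,u+th)}{t^2},\qquad t>0.
\end{equation}
With $\psi(t):=f(u+th)$, integration by parts gives
\begin{equation}\label{EqPeano}
R_f(u,u+h)=\int_0^1(\tfrac12-t)\psi''(t)\dd t,\qquad\mbox{hence}\qquad |R_f(u,u+h)|\le\tfrac12\mo(\psi'',[0,1]).
\end{equation}
Here $\mo(g,I):=|I|^{-2}\int_I\int_I|g(t)-g(t')|\dd t\dd t'$ is the mean oscillation on an interval $I$. We will use the classical fact, cf. \cite[Chapter IV]{St93}, that with an absolute constant $C_0$
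\begin{equation}\label{EqBMO}
\mo(\log|p|,I)\le C_0\deg p\quad\mbox{for all polynomials $p\ne0$ and all intervals $I$.}
\end{equation}

\subsection{On prox-regular functions}\label{SubsecProx}

An lsc function $\varphi$ is {\em prox-regular} at $\xb$ for $\xba\in\partial\varphi(\xb)$ if, for some $\epsilon>0$ and $r\ge0$, the inequality $\varphi(x')\ge\varphi(x)+\skalp{x^*,x'-x}-\frac r2\norm{x'-x}^2$ holds for all $x'\in\B_\epsilon(\xb)$ and all $(x,x^*)$ in
\[\Gamma:=\gph\Ta:=\{(x,x^*)\in\gph\partial\varphi\cap(\B_\epsilon(\xb)\times\B_\epsilon(\xba))\mv\varphi(x)<\varphi(\xb)+\epsilon\}.\]
Taking $x'=\xb$, we see that attentive convergence to $\zb$ is the same as convergence within $\Gamma$.

Add to $\varphi$ the indicator function of a small closed ball around $\xb$, fix a sufficiently small $\lambda>0$, and let $e_\lambda(u):=\min_x\{\varphi(x)+\norm{x-u}^2/(2\lambda)\}$ be the Moreau envelope. By \cite[Theorem 4.4]{PolRo96}, see also \cite[Section 4]{Gfr24}, $e_\lambda$ is $C^{1,1}$ near $\ub:=\xb+\lambda\xba$ and the linear isomorphism
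\[\Phi(x,x^*):=(x+\lambda x^*,x^*)\]
maps a neighborhood of $\zb$ in $\Gamma$ onto a neighborhood of $(\ub,\xba)$ in $\gph\nabla e_\lambda$. On this neighborhood $e_\lambda(x+\lambda x^*)=\varphi(x)+\frac\lambda2\norm{x^*}^2$. As observed in \cite{Gfr24}, corresponding points therefore satisfy
\begin{equation}\label{EqEnvelope}
E_\varphi(z,z')=R_{e_\lambda}(u,u'),\qquad c^{-1}\norm{u'-u}\le\norm{z'-z}\le c\norm{u'-u},
\end{equation}
where $c$ depends only on $\lambda$ and on a Lipschitz constant $\kappa$ of $\nabla e_\lambda$.

By Proposition \ref{PropGfr}(ii), $\Ta$ is strictly proto-differentiable at $\xb$ for $\xba$ if and only if $\oH e_\lambda(\ub)$ is a singleton. The attentive {\em SC (subspace containing) derivative}, which consists of the limits of $n$-dimensional tangent spaces to $\Gamma$, is given by
\begin{equation}\label{EqSC}
\Sp_\varphi(\partial\varphi)(\xb,\xba)=\{\Phi^{-1}(\gph A)\mv A\in\oH e_\lambda(\ub)\},
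\end{equation}
see \cite[(2.6), (2.11) and Section 4]{Gfr24}.

\subsection{On o-minimal structures}

We refer to \cite{DrMi96} for o-minimal structures on the real field. Sets described by first-order formulas in definable data are definable. In particular, so are $\partial\varphi$, $\Ta$ and $e_\lambda$ when $\varphi$ is definable. A structure is {\em polynomially bounded} if every definable function $\beta:(0,\infty)\to\R$ satisfies $\beta(t)=O(t^k)$ as $t\to\infty$ for some $k$. The semialgebraic sets and the globally subanalytic sets form such structures. We need three facts, valid in every o-minimal structure.
\begin{enumerate}
\item[(O1)] If the structure is not polynomially bounded, then $\exp$ is definable in it (Miller \cite{Mi94}).
\item[(O2)] The points near which a definable set is a $C^1$ submanifold are dense in the set. This follows from stratification \cite{DrMi96}.
\item[(O3)] The domain of a definable lsc function $\varphi$ has a finite partition into definable $C^1$ manifolds $X$ such that $\varphi|_X$ is $C^1$ and its differential at $x\in X$ is the restriction of $\skalp{x^*,\cdot}$ to the tangent space, for every $x^*\in\partial\varphi(x)$ (projection formula of \cite{BDLS07}).
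\end{enumerate}

\section{Characterizations of strict smoothness of definable sets}

Polynomial boundedness enters only through the following lemma. It says that small changes between neighboring scales cannot accumulate.

\begin{lemma}\label{LemSlow}
Let $g:A\times(0,\infty)\to\R$ be definable in a polynomially bounded o-minimal structure. Then there is $K>0$ such that for all $a\in A$ and $\delta,\eta>0$ the condition
\begin{equation}\label{EqSlow}
|g(a,t)-g(a,t')|\le\eta\quad\mbox{whenever }0<t\le t'\le\min\{2t,\delta\}
\end{equation}
implies $|g(a,t)-g(a,\delta)|\le K\eta$ for all $t\in(0,\delta]$.
\end{lemma}
\begin{proof}
For $N>0$ let $\beta(N)$ be the infimum of $\delta/t$ over all $(a,\delta,\eta)$ satisfying \eqref{EqSlow} and all $t\in(0,\delta]$ with $|g(a,t)-g(a,\delta)|>N\eta$. If the assertion fails, then $\beta$ is a finite-valued definable function. One can pass from $t$ to $\delta$ in at most $1+\log_2(\delta/t)$ steps of ratio at most $2$, so \eqref{EqSlow} yields $|g(a,t)-g(a,\delta)|\le(1+\log_2(\delta/t))\eta$. Hence $\beta(N)\ge2^{N-1}$ for all $N$, contradicting polynomial boundedness.
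\end{proof}

The next lemma passes from one-sided to two-sided flatness by following a degree through the scales, an argument of a kind familiar from the theory of Reifenberg flat sets. We call $\Omega$ a {\em topological manifold of dimension $d$ around $\zb$} if some relatively open neighborhood of $\zb$ in $\Omega$ is homeomorphic to an open subset of $\R^d$.

\begin{lemma}\label{LemTwoSided}
Let $\Omega\subset\R^m$ be definable in an o-minimal structure and a topological manifold of dimension $d$ around $\zb$. If every blow-up of $\Omega$ at $\zb$ is contained in a $d$-dimensional subspace, then every blow-up is a $d$-dimensional subspace.
\end{lemma}
\begin{proof}
We may assume $d\ge1$. Fix $\eta\in(0,\frac1{10})$. For small $\delta>0$ the set $\Omega\cap{\rm cl}\,\B_{2\delta}(\zb)$ is a compact subset of one chart. Moreover, for small $\delta$ and all $z\in\Omega\cap\B_\delta(\zb)$, $t\in(0,\delta]$, there is a $d$-dimensional subspace $L_{z,t}$ with
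\begin{equation}\label{EqOneSided}
\dist{w,L_{z,t}}\le\eta t\quad\mbox{for all }w\in\Omega-z\mbox{ with }\norm w\le t.
\end{equation}
Indeed, otherwise we could extract a blow-up violating the assumption. We claim that
\begin{equation}\label{EqOtherSide}
\dist{y,\Omega-z}\le\eta t\quad\mbox{for all }y\in L_{z,t}\mbox{ with }\norm y\le t/2
\end{equation}
holds for all $t\in(0,\delta]$, provided $\Omega$ is a $C^1$ submanifold near $z$.

Translate $z$ to $0$ and write $L_t:=L_{z,t}$, $P_t:=P_{L_t}$ and $M_t:=\Omega\cap\B_t(0)$. On the boundary of $M_t$ relative to $\Omega$ we have $\norm w=t$ and thus $\norm{P_tw}\ge(1-\eta)t$. Using the chart, we can therefore define $\nu(t)$ as the Brouwer degree modulo $2$ of $P_t:M_t\to L_t$ at $0$. If $\nu(t)=1$, then $P_t(M_t)$ contains all $y\in L_t$ with $\norm y\le t/2$, and \eqref{EqOtherSide} follows from \eqref{EqOneSided}.

Near $0$, the set $\Omega$ is the graph over its tangent space $T$ of a $C^1$ mapping with Lipschitz constant $\eta$. For small $t$, every $y\in T$ with $\norm y=t/2$ is thus within distance $\frac32\eta t$ of $L_t$, so that $\norm{P_T-P_t}\le3\eta$ by \eqref{EqGap}. Hence $P_t$ is injective on $T$ and $\norm{P_tw}\ge(1-4\eta)\norm w$ on $M_t$. So $0$ is the only zero of $P_t$ in $M_t$, it is nondegenerate, and $\nu(t)=1$.

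Now assume $\nu(t)=1$ and $2t\le\delta$. Every $y\in L_t$ with $\norm y=t/2$ is within $\eta t$ of $M_t$ and hence within $3\eta t$ of $L_{2t}$. Thus $\norm{P_t-P_{2t}}\le6\eta<1$ and $P_{2t}$ maps $L_t$ isomorphically onto $L_{2t}$. Consequently $P_{2t}P_t:M_t\to L_{2t}$ has odd degree at $0$. For $w\in\Omega$ with $\norm w=t$ and $\theta\in[0,1]$ we have
\[\norm{P_{2t}(w+\theta(P_tw-w))}\ge t-2\eta t-\eta t>0,\]
so by homotopy invariance $P_{2t}:M_t\to L_{2t}$ has odd degree as well. Since $P_{2t}$ does not vanish at any $w\in\Omega$ with $t\le\norm w\le2t$, excision gives $\nu(2t)=1$. By induction $\nu\equiv1$ on $(0,\delta]$, which proves the claim.

Finally let $C=\lim_k(\Omega-z_k)/t_k$ be contained in the $d$-dimensional subspace $L$. By (O2), after moving $z_k$ by $o(t_k)$, we may assume that $\Omega$ is a $C^1$ submanifold near $z_k$. Given $R>0$, apply \eqref{EqOtherSide} with $z=z_k$ and $t=2Rt_k$. Letting first $k\to\infty$ and then $\eta\downarrow0$, and passing to convergent subsequences of subspaces, we find a $d$-dimensional subspace $L'$ with $L'\cap\B_R(0)\subset C\subset L$. Hence $L'=L$, and $C=L$ because $R$ was arbitrary.
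\end{proof}

\begin{theorem}\label{ThSets}
Let $\Omega\subset\R^m$ be definable in a polynomially bounded o-minimal structure and locally closed at $\zb\in\Omega$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Omega$ is strictly smooth at $\zb$.
\item[(ii)] For some $d$, $\Omega$ is a topological manifold of dimension $d$ around $\zb$ and each blow-up at $\zb$ lies in a $d$-dimensional subspace, which may depend on the blow-up.
\item[(iii)] Every blow-up of $\Omega$ at $\zb$ is a cone.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{PropGfr}(i) gives (i)$\Rightarrow$(ii) and Lemma \ref{LemTwoSided} gives (ii)$\Rightarrow$(iii).

ad (iii)$\Rightarrow$(i): Fix $w\in\R^m$ and let $K$ be the constant of Lemma \ref{LemSlow} for
\[g(z,t):=\dist{w,(\Omega-z)/t},\qquad z\in\Omega,\ t>0.\]
For every $\eta>0$ there is $\delta>0$ such that \eqref{EqSlow} holds for all $a\in\Omega\cap\B_\delta(\zb)$. Otherwise there would be $\Omega\ni z_k\to\zb$ and $t_k,t_k'\downarrow0$ with $|g(z_k,t_k)-g(z_k,t_k')|>\eta$, $t_k'/t_k\to c\in[1,2]$ and $(\Omega-z_k)/t_k\to C$. But then $(\Omega-z_k)/t_k'\to c^{-1}C=C$, so both values of $g$ tend to $\dist{w,C}$, a contradiction.

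By Lemma \ref{LemSlow}, for $z\in\Omega\cap\B_\delta(\zb)$ and $t\le\delta$ we obtain
\[|g(z,t)-g(\zb,\delta)|\le K\eta+|g(z,\delta)-g(\zb,\delta)|\le K\eta+\norm{z-\zb}/\delta.\]
Hence any two blow-ups $C,C'$ satisfy $|\dist{w,C}-\dist{w,C'}|\le2K\eta$. Since $\eta$ and $w$ were arbitrary, $C=C'$.
\end{proof}

Applied to graphs, Theorem \ref{ThSets} characterizes strict proto-differentiability of set-valued mappings definable in such a structure, without any graphical Lipschitz assumption.

\section{The converse of the trapezoidal rule}

We first describe what the rule means for an arbitrary prox-regular function. The first statement concerns the one-point version of the rule, which was derived in \cite[Theorem 4.3(i)]{Gfr24} from either proto-differentiability or the semismooth$^*$ property.

\begin{theorem}\label{ThBlowUp}
Let the lsc function $\varphi:\R^n\to\oR$ be prox-regular at $\xb$ for $\xba$ and let $\Gamma=\gph\Ta$. Then $E_\varphi(\zb,z)=o(\norm{z-\zb}^2)$ as $\Gamma\ni z\to\zb$ if and only if every centered blow-up of $\Gamma$ at $\zb$ is a cone. Moreover, the following are equivalent:
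\begin{enumerate}
\item[(i)] The trapezoidal rule \eqref{EqTrap} holds.
\item[(ii)] Every blow-up of $\Gamma$ at $\zb$ is a cone.
\item[(iii)] Every blow-up of $\Gamma$ at $\zb$ is a subspace $L$ with $L=L^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $u_k\to\ub$ and $t_k\downarrow0$ put $g_k:=\frac12\Delta^2_{t_k}e_\lambda(u_k)$. Then
\[\gph\nabla g_k=\frac{\gph\nabla e_\lambda-(u_k,\nabla e_\lambda(u_k))}{t_k},\qquad
\frac{R_{e_\lambda}(u_k,u_k+t_kh)}{t_k^2}=g_k(h)-\tfrac12\skalp{\nabla g_k(h),h}.\]
Both $g_k$ and $\nabla g_k$ vanish at $0$, and the gradients have a common Lipschitz constant. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ on compact sets to a function $g$ on $\R^n$. The blow-ups of $\Gamma$ are exactly the sets $\Phi^{-1}(\gph\nabla g)$ arising in this way. By Euler's theorem on homogeneous functions, such a set is a cone if and only if
\begin{equation}\label{EqEuler}
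g(h)=\tfrac12\skalp{\nabla g(h),h}\quad\mbox{for all }h\in\R^n.
\end{equation}
In view of \eqref{EqEnvelope}, (i) implies \eqref{EqEuler} for every limit $g$. If (i) fails, there are $u_k\to\ub$, $t_k\downarrow0$ and unit vectors $h_k\to h$ for which $R_{e_\lambda}(u_k,u_k+t_kh_k)/t_k^2$ stays away from $0$, and then some limit $g$ violates \eqref{EqEuler}. This proves (i)$\Leftrightarrow$(ii). The same argument with $u_k=\ub$ proves the first statement.

Since (iii)$\Rightarrow$(ii) is trivial, it remains to show (i)$\Rightarrow$(iii). Let $L$ be the linear hull of a blow-up $C$. By Lemma \ref{LemIsotropic}, $L\subset L^*$ and $\dim L\le n$. The linear mapping $(a,a^*)\mapsto a+\lambda a^*$ sends $C$ onto $\R^n$, so it is bijective on $L$. Hence $C=L$, $\dim L=n$ and $L=L^*$.
\end{proof}

So the rule says that $\Gamma$ is nearly flat at all small scales, and the only issue is whether the approximating subspace can keep turning. Theorem \ref{ThSets} excludes this.

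\begin{theorem}\label{ThConverse}
Let the lsc function $\varphi:\R^n\to\oR$ be definable in a polynomially bounded o-minimal structure and prox-regular at $\xb$ for $\xba$. Then $\Ta$ is strictly proto-differentiable at $\xb$ for $\xba$ if and only if the trapezoidal rule \eqref{EqTrap} holds.
\end{theorem}
\begin{proof}
The set $\gph\Ta$ is definable and locally closed at $\zb$. By Theorems \ref{ThSets} and \ref{ThBlowUp}, either property holds if and only if all its blow-ups at $\zb$ are cones.
\end{proof}

\begin{remark}
For convex $\varphi$, the number $2E_\varphi(z,z')$ is the difference of the Bregman distances $\varphi(y)-\varphi(x)-\skalp{x^*,y-x}$ and $\varphi(x)-\varphi(y)-\skalp{y^*,x-y}$. Hence the proximal mapping of a semialgebraic lsc convex function is strictly differentiable at $\xb+\lambda\xba$ exactly when the Bregman distance is symmetric up to $o(\norm{z'-z}^2)$ as $z,z'\to\zb$.
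\end{remark}

We now remove prox-regularity from both implications.

\begin{theorem}\label{ThNoProx}
Let $\varphi:\R^n\to\oR$ be lsc, continuous relative to its domain and definable in a polynomially bounded o-minimal structure. For $\zb=(\xb,\xba)\in\gph\partial\varphi$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\partial\varphi$ is strictly proto-differentiable at $\xb$ for $\xba$.
\item[(ii)] $\gph\partial\varphi$ is a topological manifold of dimension $n$ around $\zb$ and \eqref{EqTrap} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Gamma:=\gph\partial\varphi$. Convergence within $\Gamma$ is attentive. Near $\xb$ the function $\varphi$ is bounded on its domain, so the domain is locally closed by lower semicontinuity. Thus $\Gamma$ is locally closed at $\zb$ by \cite[Proposition 8.7]{RoWe98}.

ad (ii)$\Rightarrow$(i): Combine Lemma \ref{LemIsotropic} with Theorem \ref{ThSets}.

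ad (i)$\Rightarrow$(ii): Let $d$ be the dimension of the blow-up. Proposition \ref{PropGfr}(i) provides an open ball $V\subset\R^d$ and a definable bi-Lipschitzian mapping $\zeta$ from $V$ onto a relatively open neighborhood of $\zb$ in $\Gamma$, strictly differentiable at $\bar v:=\zeta^{-1}(\zb)$. For $v,v'\in V$ put $(x(t),x^*(t)):=\zeta(v+t(v'-v))$. After removing finitely many points, $[0,1]$ splits into intervals on each of which $x(\cdot)$ is $C^1$ and stays in one manifold from (O3). There $\varphi\circ x$ has the derivative $\skalp{x^*(t),\dot x(t)}$. Since $\varphi\circ x$ is continuous,
\[E_\varphi(\zeta(v),\zeta(v'))=\int_0^1\skalp{x^*(t)-\tfrac12(x^*(0)+x^*(1)),\dot x(t)}\dd t.\]
Let $(a,a^*):=\nabla\zeta(\bar v)(v'-v)$. By strict differentiability, as $v,v'\to\bar v$ the two factors equal $(t-\frac12)a^*$ and $a$ up to errors $o(\norm{v'-v})$, uniformly in $t$. Because $\int_0^1(t-\frac12)\dd t=0$, the integral is $o(\norm{v'-v}^2)$. This proves \eqref{EqTrap}, and Lemma \ref{LemIsotropic} gives $d\le n$.

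For $d\ge n$ we use an argument in the spirit of \cite{DIL12}. By \cite[Corollary 8.47]{RoWe98} there is $(x_0,x_0^*)\in\zeta(V)$ such that $x_0^*$ is a proximal subgradient at $x_0$. Hence, for some $\lambda>0$ and $u=u_0:=x_0+\lambda x_0^*$, the point $x_0$ is the only minimizer of $\varphi+\norm{\cdot-u}^2/(2\lambda)$ on some closed ball around $x_0$. As $u\to u_0$, minimizers $x$ on this ball tend to $x_0$. So for $u$ near $u_0$ we have $(x,(u-x)/\lambda)\in\zeta(V)$ by Fermat's rule. Thus the image of $\zeta(V)$ under $(x,x^*)\mapsto x+\lambda x^*$ has interior points in $\R^n$. It is a Lipschitzian image of $V$, and therefore $d\ge n$.
\end{proof}

\begin{remark}
The function $-|x|^{3/2}$ satisfies (i) and (ii) at $(0,0)$ and is not prox-regular there. The manifold condition cannot be dropped: for $\varphi=-|x|$, the graph of $\partial\varphi$ near $(0,1)$ is a half-line on which $E_\varphi$ vanishes identically.
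\end{remark}

In the absence of definability one has to prescribe a rate. The construction in part (ii) below starts from the standard unbounded function with prescribed mean oscillation, cf. Spanne \cite{Sp65}. It uses the idea, cf. \cite{BrNi95}, that vanishing mean oscillation forces a connected essential range.

\begin{theorem}\label{ThDini}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing with $\omega(0)=0$, and consider the estimate
\begin{equation}\label{EqRate}
|E_\varphi(z,z')|\le\omega(\norm{z'-z})\norm{z'-z}^2.
\end{equation}
\begin{enumerate}
\item[(i)] Let $\int_0^1\omega(t)t^{-1}\dd t<\infty$. If an lsc function $\varphi$ is prox-regular at $\xb$ for $\xba$ and \eqref{EqRate} holds for all $z,z'\in\gph\Ta$ near $\zb$, then $\Ta$ is strictly proto-differentiable at $\xb$ for $\xba$.
\item[(ii)] Let $\int_0^1\omega(t)t^{-1}\dd t=\infty$. Then there is a strongly convex $C^{1,1}$ function $\varphi:\R\to\R$ such that \eqref{EqRate} holds on all of $\gph\partial\varphi$ and $\partial\varphi$ is nowhere strictly proto-differentiable.
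\end{enumerate}
\end{theorem}
\begin{proof}
ad (i): Let $\delta>0$ be small, let $\norm h=1$ and let $\nabla e_\lambda$ be differentiable at a point $u$ near $\ub$. Integrating \eqref{EqLogDer} and using \eqref{EqEnvelope}, we get
\[|\skalp{h,\nabla^2e_\lambda(u)h}-\Delta_\delta^2e_\lambda(u)(h)|\le4c^2\int_0^{c\delta}\omega(t)t^{-1}\dd t.\]
Letting $u\to\ub$ shows that $\diam\oH e_\lambda(\ub)$ is at most twice the right-hand side, which tends to $0$ with $\delta$.

ad (ii): The function $H(x):=\int_{\min\{|x|,1\}}^1\omega(t)t^{-1}\dd t$ is nonnegative, integrable and tends to $\infty$ as $x\to0$. Let $I$ be an interval of length $\ell$. If $\dist{0,I}\ge\ell$, then $H$ is Lipschitzian on $I$ with constant $\omega(\ell)/\ell$. Otherwise $|H(x)-H(x')|\le\omega(2\ell)\big|\log|x|-\log|x'|\big|$ on $I$. In both cases $\mo(H,I)\le C_1\omega(\ell)$ with $C_1:=1+2C_0$, by \eqref{EqBMO} and concavity.

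Let $(q_k)_{k\ge1}$ be dense in $\R$ and put $g:=\sum_k2^{-k}H(\cdot-q_k)$. Then $g$ is integrable, it is essentially unbounded above on every interval, and $\mo(g,I)\le C_1\omega(|I|)$. Choose $\varphi\in C^{1,1}$ with $\varphi''=(2+\sin g)/C_1$ almost everywhere. It is strongly convex and satisfies \eqref{EqRate} by \eqref{EqPeano}.

Suppose that $\varphi'$ is strictly differentiable at some point. Then on some open interval $J$ the values of $\sin g$ lie almost everywhere in an interval of length $1$. Hence, up to a null set, $g|_J$ avoids $(\alpha,\alpha+\gamma)+2\pi\mathbb Z$ for some $\alpha\in\R$ and $\gamma>0$. Increasing $\alpha$ by a multiple of $2\pi$, we may assume that $S:=\{x\in J\mv g(x)\le\alpha\}$ has positive measure. So does $J\setminus S$. For every small $\ell>0$, slide an interval of length $\ell$ from a density point of $S$ to one of $J\setminus S$. In some position $I$ we have $|I\cap S|=\ell/2$, and then $\gamma/2\le\mo(g,I)\le C_1\omega(\ell)$. This is impossible for small $\ell$, and Proposition \ref{PropGfr}(ii) completes the proof.
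\end{proof}

\section{Quantitative estimates and sharpness}

By \eqref{EqLogDer}, a bound on the error of the rule makes the second-order difference quotients Lipschitzian in $\log t$. We therefore ask over how long a range an algebraic function can imitate the logarithm. The proof selects a dominant monomial, as in the method of Newton polygons.

\begin{lemma}\label{LemAlgebraic}
Let $0<a<b$ and let $s:[a,b]\to\R$ satisfy $|s(t)-s(t')|\le\eta|\log(t/t')|$ for all $t,t'$. Assume that $Q(t,s(t))\equiv0$ for a polynomial $Q\ne0$ of degree at most $p$ in the first and at most $q\ge1$ in the second variable. Then
\[|s(b)-s(a)|\le7q(2p+1)\eta.\]
\end{lemma}
\begin{proof}
We may assume $s(a)\ne s(b)$ and, after an affine change of the second variable, $s(a)=0$ and $s(b)=2p+1$. We have to show $7q\eta\ge1$.

The function $T(\sigma):=\min\{t\mv s(t)=\sigma\}$ is increasing on $[0,2p+1]$, and
\begin{equation}\label{EqSeparation}
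T(\sigma)/T(\sigma')\le\mu:=\exp(-1/(2\eta))\quad\mbox{whenever }\sigma'\ge\sigma+\tfrac12.
\end{equation}
Write $Q(t,\sigma)=\sum_{k=0}^pa_k(\sigma)t^k$ and define, for $k=0,\dots,p$,
\[I_k:=[2k,2k+1],\qquad M_k:=\max_{I_k}|a_k|,\qquad\pi_k:=\prod_{i=1}^kT(2i-\tfrac12).\]
Choose $j$ maximizing $M_j\pi_j$, so that $M_j>0$. Choose $\sigma\in I_j$ with $|a_j(\sigma)|=M_j$ and put $t:=T(\sigma)$. By \eqref{EqSeparation} we have $t/T(2i-\frac12)\le\mu$ for $i>j$ and $T(2i-\frac12)/t\le\mu$ for $i\le j$. For $l:=|k-j|\ge1$ this gives
\[M_kt^k\le M_jt^j\,\frac{\pi_j}{\pi_k}\,t^{k-j}\le M_jt^j\mu^l.\]
By Chebyshev's inequality, a polynomial of degree at most $q$ which is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|)^q$ at any real $y$ with $|y|\ge1$. Rescaled to $I_k$, this yields $|a_k(\sigma)|\le(8l+2)^qM_k\le10^{lq}M_k$. From $Q(t,\sigma)=0$ we now obtain
\[M_jt^j\le\sum_{k\ne j}|a_k(\sigma)|t^k\le2M_jt^j\sum_{l\ge1}(10^q\mu)^l.\]
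Hence $10^q\mu\ge\frac13$, and so $1/(2\eta)\le q\log10+\log3\le q\log30<\frac72q$.
\end{proof}

\begin{theorem}\label{ThDegree}
Let $f$ be $C^{1,1}$ near $\ub\in\R^n$ and assume that $P(u,f(u))\equiv0$ near $\ub$ for a polynomial $P\ne0$ of degree at most $D$. Then
\[8\rho_f(\ub)\le\diam\oH f(\ub)\le280D^2\rho_f(\ub).\]
\end{theorem}
\begin{proof}
Given $\eta>0$, all Hessians at points near $\ub$ are within distance $\eta$ of $\oH f(\ub)$. Fix a small vector $h$. By Fubini's theorem, for almost all $u$ near $\ub$ the function $\psi''$ in \eqref{EqPeano} takes almost all its values in an interval of length $(\diam\oH f(\ub)+2\eta)\norm h^2$. Subtracting the midpoint of this interval and using $\int_0^1|\frac12-t|\dd t=\frac14$, we see that $|R_f(u,u+h)|$ is at most one eighth of its length. By continuity this holds for all $u$ near $\ub$, and the first inequality follows.

For the second inequality let $\rho>\rho_f(\ub)$ and choose $\delta>0$ so small that the assumptions and the bound $|R_f(u,u')|\le\rho\norm{u'-u}^2$ hold on $\B_{2\delta}(\ub)$. Let $\nabla f$ be differentiable at $u\in\B_\delta(\ub)$ and let $\norm h=1$. By \eqref{EqLogDer}, the function $s(t):=\Delta_t^2f(u)(h)$ satisfies $|s(t)-s(t')|\le4\rho|\log(t/t')|$ on $(0,\delta]$. Further $Q(t,s(t))\equiv0$ for
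\[Q(t,\sigma):=P\big(u+th,\ f(u)+t\skalp{\nabla f(u),h}+\tfrac12t^2\sigma\big),\]
a polynomial of degree at most $2D$ in $t$ and at most $D$ in $\sigma$. The points $u'\ne u$ with $P(u',\cdot)\ne0$ are dense in $\R^n$, so $Q\ne0$ for a dense set of unit vectors $h$. For these, Lemma \ref{LemAlgebraic} with $b=\delta$ and $a\downarrow0$ gives
\[|\skalp{h,\nabla^2f(u)h}-\Delta_\delta^2f(u)(h)|\le7D(4D+1)\cdot4\rho\le140D^2\rho.\]
By continuity this holds for all unit vectors. Letting $u\to\ub$, we get $|\skalp{h,Ah}-\Delta_\delta^2f(\ub)(h)|\le140D^2\rho$ for every $A\in\oH f(\ub)$. These matrices are symmetric, so any two of them differ by at most $280D^2\rho$ in norm.
\end{proof}

Every semialgebraic function satisfies a nontrivial polynomial equation. We thus obtain a quantitative form of Theorem \ref{ThConverse}.

\begin{corollary}
In the setting of Subsection \ref{SubsecProx}, let $\varphi$ be semialgebraic and let the graph of $e_\lambda$ near $\ub$ lie in the zero set of a nonzero polynomial of degree $D$. Then, with respect to the metric \eqref{EqGap},
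\[C^{-1}\tau_\varphi(\zb)\le\diam\Sp_\varphi(\partial\varphi)(\xb,\xba)\le CD^2\tau_\varphi(\zb),\]
where $C$ depends only on $\lambda$ and $\kappa$. For convex $\varphi$ one may take $\lambda=\kappa=1$, and then $C$ is an absolute constant.
\end{corollary}
\begin{proof}
By \eqref{EqEnvelope}, $\tau_\varphi(\zb)$ and $\rho_{e_\lambda}(\ub)$ differ at most by the factor $c^2$. If $\norm A,\norm{A'}\le\kappa$, then the distance from $(h,Ah)$ to $\gph A'$ lies between $\norm{(A-A')h}/\sqrt{1+\kappa^2}$ and $\norm{(A-A')h}$. So the distance \eqref{EqGap} between $\gph A$ and $\gph A'$ lies between $\norm{A-A'}/(1+\kappa^2)$ and $\norm{A-A'}$. Applying $\Phi^{-1}$ changes it at most by the condition number of $\Phi$, which depends only on $\lambda$. Now use \eqref{EqSC} and Theorem \ref{ThDegree}.
\end{proof}

It remains to show that neither the order $D^2$ nor the assumption of polynomial boundedness can be improved. Both facts come from one construction. From now on $u=(x,y)\in\R^2$ and
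\[p_1:=y^2,\quad p_2:=x^2+y^2,\quad p_3:=x^4+y^2,\quad\Lambda:=(\log p_1,\log p_2,\log p_3),\quad J:=\begin{pmatrix}0&0\\0&1\end{pmatrix}.\]
The letter $C$ stands for absolute constants.

\begin{lemma}\label{LemConstruction}
Let $0<\delta\le1$ and let $W\subset\R^3$ be a convex set containing $\Lambda(u)$ for all $u\in\B_\delta(0)$ with $y\ne0$. Let $K$ be a $C^2$ function near $W$ which is bounded on $W$ and satisfies $\norm{\nabla K},\norm{\nabla^2K}\le\eta$ there. Put $G:=K\circ\Lambda$, $f:=y^2G$ for $y\ne0$, and $f(x,0):=0$. Then $f$ is $C^{1,1}$ on $\B_\delta(0)$, and on this disc
\[\norm{\nabla^2f(u)-2G(u)J}\le C\eta\quad(y\ne0),\qquad|R_f(u,u')|\le C\eta\norm{u'-u}^2.\]
\end{lemma}
\begin{proof}
On the unit disc we have $p_i\ge y^2$, $\norm{\nabla p_i}\le4\sqrt{p_i}$ and $\norm{\nabla^2p_i}\le12$. Hence $|y|\,\norm{\nabla\log p_i}\le4$ and $y^2\norm{\nabla^2\log p_i}\le28$, and the chain rule gives
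\[|y|\,\norm{\nabla G}+y^2\norm{\nabla^2G}\le C\eta.\]
The first estimate follows by the product rule. Moreover $f=O(y^2)$ and $\nabla f=O(|y|)$, so $f$ is $C^1$ with $\nabla f(x,0)=0$. Its Hessian is bounded on both open half-discs, and thus $f$ is $C^{1,1}$.

If the segment from $u$ to $u'=u+h$ lies on the line $y=0$, then $R_f(u,u')=0$. Otherwise $\psi(t)=f(u+th)$ satisfies $|\psi''(t)-2\skalp{h,Jh}G(u+th)|\le C\eta\norm h^2$ for all but at most one $t$. The functions $t\mapsto p_i(u+th)$ are nonzero polynomials of degree at most $4$, and $K$ is Lipschitzian on $W$ with constant $\eta$. By \eqref{EqBMO}, the mean oscillation of $t\mapsto G(u+th)$ on $[0,1]$ is at most $C\eta$. The second estimate now follows from \eqref{EqPeano}.
\end{proof}

\begin{proposition}\label{PropSharp}
For every integer $m\ge1$ there is a semialgebraic convex $C^{1,1}$ function $f$ on the unit disc which satisfies the assumption of Theorem \ref{ThDegree} with $D=4m$ and for which
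\[\rho_f(0)\le C,\qquad\diam\oH f(0)\ge m^2-C.\]
\end{proposition}
\begin{proof}
Let $\theta(s):=1/(1+\exp(-s))$ and $k(s):=m\sum_{j=1}^m\theta(j+s/m)$. Since $|\theta''(s)|\le\theta'(s)\le\exp(-|s|)$, we have $|k'|,|k''|\le4$. Further $k$ is bounded, $k(0)\ge m^2/2$ and $k(s)\to0$ as $s\to-\infty$. Apply Lemma \ref{LemConstruction} with $\delta=1$, $W=\R^3$, $K(\xi):=k(\xi_1-\xi_2)$ and $\eta=8$. Then $\rho_f(0)\le C$. On the line $x=0$ we have $G=k(0)$, while $G\to0$ as $u\to0$ along $y=x^2$. Hence $\diam\oH f(0)\ge m^2-C$.

With $v:=(y^2/(x^2+y^2))^{1/m}$ we can write
\[G=m\sum_{j=1}^m\frac v{v+\exp(-j)}=\frac{A(v)}{B(v)},\qquad B(v):=\prod_{j=1}^m(v+\exp(-j)),\quad\deg A=m.\]
So $f$ is semialgebraic. Let $P(x,y,w)$ be the resultant with respect to $v$ of
\[(x^2+y^2)v^m-y^2\quad\mbox{and}\quad wB(v)-y^2A(v).\]
It is a determinant of order $2m$ whose entries have degree at most $2$, so $\deg P\le4m$. It vanishes on the graph of $f$ for $y\ne0$, and by continuity for $y=0$. It is not zero, because $P(0,1,w)=\pm\prod_{v^m=1}(wB(v)-A(v))$ and $B$ has no root on the complex unit circle.

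Finally, adding $\alpha(x^2+y^2)$ with large $\alpha$ makes $f$ convex and changes neither $R_f$ nor the diameter. In $P$ we then replace $w$ by $w-\alpha(x^2+y^2)$, and the entries of the determinant still have degree at most $2$.
\end{proof}

\begin{theorem}\label{ThDichotomy}
For an o-minimal structure on the real field the following are equivalent:
\begin{enumerate}
\item[(i)] The structure is polynomially bounded.
\item[(ii)] Every locally closed definable set is strictly smooth at each point where all its blow-ups are subspaces.
\item[(iii)] For every definable lsc function $\varphi$ which is prox-regular at $\xb$ for $\xba$, the rule \eqref{EqTrap} implies strict proto-differentiability of $\Ta$ at $\xb$ for $\xba$.
\item[(iv)] For every definable strongly convex $C^{1,1}$ function $\varphi$ on a disc around $0\in\R^2$, the condition $\rho_\varphi(0)=0$ implies strict differentiability of $\nabla\varphi$ at $0$.
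\end{enumerate}
\end{theorem}
\begin{proof}
Theorems \ref{ThSets} and \ref{ThConverse} show that (i) implies (ii) and (iii). To deduce (iv) from either of these, extend $\varphi$ by $\infty$ outside a smaller closed disc and use Proposition \ref{PropGfr}(ii), together with Theorem \ref{ThBlowUp} in the case of (ii).

ad (iv)$\Rightarrow$(i): If (i) fails, then by (O1) the function
\[f(x,y):=y^2\,\frac{\log(x^2+y^2)}{\log(x^4+y^2)},\qquad f(0,0):=0,\]
is definable on $\B_{1/2}(0)$. For $\delta\le\frac12$ put $K(\xi):=\xi_2/\xi_3$ and $W:=\{\xi\in\R^3\mv\xi_3\le\xi_2\le2\log\delta\}$. On $W$ we have $0<K\le1$, $\norm{\nabla K}\le\sqrt2/|\xi_3|$ and $\norm{\nabla^2K}\le3/\xi_3^2$. So Lemma \ref{LemConstruction} applies with $\eta=2/|\log\delta|$. Letting $\delta\downarrow0$, we find
\[\rho_f(0)=0,\qquad\nabla^2f(u)-2G(u)J\to0\quad\mbox{as }u\to0,\ y\ne0.\]
Since $G(0,y)=1$ and $G(x,x^2)\to\frac12$ as $x\to0$, both $2J$ and $J$ belong to $\oH f(0)$. Thus $\nabla f$ is not strictly differentiable at $0$. Because $G>0$, the function $f+x^2+y^2$, which is \eqref{EqExample}, is strongly convex near $0$. It violates (iv).
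\end{proof}

\begin{remark}
Two variables are needed in (iv). For $n=1$ and definable $\varphi$, the bounded function $e_\lambda''$ has one-sided limits at $\ub$ in every o-minimal structure. They are the slopes of the two half-lines forming the centered blow-up of $\gph e_\lambda'$. Under \eqref{EqTrap} they coincide by Theorem \ref{ThBlowUp}, so that $\oH e_\lambda(\ub)$ is a singleton.
\end{remark}

\end{document}
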